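# A short proof of the Lyapunov-Krasovskii theorem for time-delay reset systems, under two conditions on the resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the Lyapunov-Krasovskii proposition of Baños and Davó for time-delay reset systems with a nonlinear and time-varying base system. Convergence follows, with an explicit rate, by summing one inequality. The printed proposition needs two conditions on the resets, at steps that its original proof takes for granted. The lower bound on the functional must hold just after a reset, which is automatic in the global case. For asymptotic stability, we also require a fixed waiting time after each reset that increases the norm of the state, which is weaker than time regularization. All three conclusions are proved under these conditions. Two examples show that the statement is false if either condition is omitted.

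## 1. Introduction

Reset systems, which go back to the integrator of Clegg [2], modify their state whenever it reaches a given set. They are of particular interest for the control of plants with time-delays [3]. A Lyapunov-Krasovskii criterion for a linear and time-invariant (LTI) base system was given in [4]. Baños and Davó [1, Prop. 3.1] extended it to nonlinear and time-varying base systems and general reset maps. Their proposition asserts uniform stability, uniform asymptotic stability, and the global version of the latter.

The proof in [1] adapts the classical proof of Krasovskii's theorem ([5], [6, Ch. 5, Thm. 2.1]). One supposes that a solution stays away from zero, selects a sequence of peaks, builds disjoint intervals around them, and forces the functional to become negative. In [1] these intervals must also avoid the reset instants, which are then relabelled. The same scheme is used by Feng and Perruquetti [7] for equations without resets. It is also used by Liu and Teel [8, Thm. 2], whose proof is the shortest that we know for systems with jumps. Their theorem does not contain the present one, since it requires the functional to decrease strictly at jumps. For systems with inputs and no resets, decay estimates for the functional are obtained in [9] through a superposition theorem.

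The proof given here shows that the loss of the functional over a time window of fixed length controls the norm of a whole distributed state. Adding over consecutive windows gives a decay estimate, from which the local and global results follow together. The underlying observation, that a peak of a solution with bounded speed has a definite cost, is Krasovskii's. Integrals over delay windows are also a familiar tool (see for example [10]), and replacing an indirect argument by an estimate is in the spirit of the proof of Barbălat's lemma by Farkas and Wegner [11].

The proposition cannot be proved exactly as printed, because in that form it is false. Two steps of the original proof do not follow from the listed hypotheses:

- Inequality (13) of [1] applies a local lower bound on the functional to the state after a reset, which may lie outside the region where the bound is assumed.
- The argument after (14) of [1] uses reset-free intervals of a fixed length. These exist under time regularization, but need not exist if Zeno solutions are merely excluded.

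We state the first property as condition (A1), and replace time regularization by the weaker condition (A2). No other hypothesis is added, and no conclusion is weakened. Both conditions hold in all the application cases of [1].

Section 2 describes the setting, and Section 3 contains the proposition and its proof. Section 4 treats a LTI base system and then gives the two counterexamples. Section 5 concludes.

*Notation:* $\mathbb R^+=[0,\infty)$, $|x|$ is the euclidean norm, and $s_+=\max\{s,0\}$. The set $\mathcal{PC}$ consists of the piecewise continuous functions $\psi:[-h,0]\to\mathbb R^n$, with $\|\psi\|=\sup_\theta|\psi(\theta)|$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R^+\to\mathbb R^+$ that vanish at zero.

## 2. Preliminaries

With $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h,0]$, the system under study is

$$
\begin{cases}
\dot x(t)=f(t,x_t), & x(t)\notin\mathcal M,\\
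x(t^+)=I(t,x_t), & x(t)\in\mathcal M,\\
x_{t_0}=\phi\in\mathcal{PC},
\end{cases}\tag{1}
$$

where $t_0\ge0$, $\mathcal M\subset\mathbb R^n$, and $f(t,0)=I(t,0)=0$.

The standing assumptions are those of [1]. Each pair $(t_0,\phi)$ determines a unique solution on $[t_0,\infty)$, which is left-continuous, and absolutely continuous between resets. Its reset instants $\mathbb T_\phi=\{t_1<t_2<\cdots\}$ are *well-posed and Zeno-free*: they are greater than $t_0$, and every bounded interval contains finitely many of them. The map $f$ is *locally Lipschitz* if on each ball $\|\psi\|\le R$ it has a Lipschitz constant $K_R$ in $\psi$ that is independent of $t$. Then $|f(t,\psi)|\le K_RR$ on that ball.

The zero solution is *uniformly stable* if for each $\epsilon>0$ there is $r>0$, independent of $t_0$, such that $\|\phi\|<r$ implies $|x(t)|<\epsilon$ for $t\ge t_0$. It is *uniformly asymptotically stable* if in addition, for some $r>0$, $x(t)\to0$ as $t-t_0\to\infty$, uniformly in $t_0\geq 0$ and $\|\phi\|<r$. This property is *global* if the convergence holds for every $r>0$.

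Given a functional $V:\mathbb R^+\times\mathcal{PC}\to\mathbb R^+$ and a solution, we write

$$E(t)=V(t,x_t),$$

and denote by $\dot V(t,x_t)$ the upper right Dini derivative of $E$. At a reset instant, $x_t^+$ is $x_t$ with its value at $\theta=0$ replaced by $I(t,x_t)$, and $\Delta V(t,x_t)=V(t,x_t^+)-V(t,x_t)$. As in [1, (9)-(10)], $\Delta V$ is understood to be the jump of $E$, that is, $E(t^-)=E(t)$ and $E(t^+)=V(t,x_t^+)$.

We use one standard fact: a continuous function on an interval is nonincreasing if its upper right Dini derivative is nonpositive at every interior point.

## 3. Main Result

Let $0<\gamma\le\infty$, $\Omega=\{\psi\in\mathcal{PC}:\|\psi\|<\gamma\}$, and $u,v\in\mathcal K$. Let $w:\mathbb R^+\to\mathbb R^+$ be continuous and nondecreasing. The hypotheses of [1] on $V$ are that, along every solution, $E$ is continuous outside $\mathbb T_\phi$, and that

$$u(|\psi(0)|)\le V(t,\psi)\le v(\|\psi\|),\qquad \psi\in\Omega,\ t\ge0,\tag{2}$$

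$$\dot V(t,x_t)\le-w(|x(t)|),\qquad x_t\in\Omega,\ t\in(t_0,\infty)\setminus\mathbb T_\phi,\tag{3}$$

$$\Delta V(t,x_t)\le0,\qquad x_t\in\Omega,\ t\in\mathbb T_\phi.\tag{4}$$

In (1), an instant $t>t_0$ belongs to $\mathbb T_\phi$ exactly when $x(t)\in\mathcal M$. Written in terms of $\mathbb T_\phi$, the hypotheses and the proof also apply under *time regularization*, where resets are inhibited for a fixed time after each reset.

The two conditions on the resets are the following.

**(A1)** At each reset instant with $x_t\in\Omega$, we have $u(|x(t^+)|)\le V(t,x_t^+)$.

**(A2)** There is $\tau>0$, common to all solutions, such that $(t_k,t_k+\tau)$ contains no reset instant whenever $|x(t_k^+)|>|x(t_k)|$.

Condition (A1) follows from (2) if $\Omega=\mathcal{PC}$. It also follows, after reducing $\gamma$, if $I(t,\cdot)$ is continuous at zero uniformly in $t$. Condition (A2) holds under time regularization. Both conditions are automatic if resets never increase $|x|$.

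**Proposition 3.1:** Let $f$ be locally Lipschitz, let $V$ satisfy the hypotheses above, and assume (A1).

1. The zero solution of (1) is uniformly stable.
2. If also $w(s)>0$ for $s>0$ and (A2) holds, it is uniformly asymptotically stable.
3. If, in addition to the hypotheses of part 2, $\Omega=\mathcal{PC}$ and $u(s)\to\infty$ as $s\to\infty$, it is globally uniformly asymptotically stable.

**Proof:** Fix $0<r\le R<\gamma$ with $v(r)\le u(R)$, and a solution with $\|\phi\|<r$.

(*Uniform stability*) Let $[t_0,T)$ be the largest interval of this form on which $x_t\in\Omega$. On it, $E(t)+\int_{t_0}^t w(|x(s)|)\,ds$ does not increase between resets, by (3), or at resets, by (4). Hence

$$0\le\int_a^b w(|x(t)|)\,dt\le E(a)-E(b),\qquad t_0\le a\le b<T,\tag{5}$$

and (2) gives $u(|x(t)|)\le E(t)\le v(r)\le u(R)$, that is, $|x(t)|\le R$.

If $T$ were finite, left continuity would give $\|x_T\|\le R$ and $E(T)\le u(R)$. Then $|x(T^+)|\le R<\gamma$, by continuity or, at a reset, by (A1) and (4), so the interval could be extended. Thus $T=\infty$. Since every $R\in(0,\gamma)$ admits a suitable $r$, part 1 follows.

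(*Uniform asymptotic stability*) Put

$$L=R\max\{K_R,1/\tau\},\qquad H=h+2\tau,\qquad \alpha(p)=\frac{p}{2L}\,w\Big(\frac p2\Big).$$

Then $|\dot x|\le L$ between resets, and $\alpha$ is an unbounded function of class $\mathcal K$. We claim that

$$\alpha(\|x_{a+\tau+h}\|)\le E(a)-E(a+H),\qquad a\ge t_0.\tag{6}$$

Take $s\in[a+\tau,a+\tau+h]$, and let $p=|x(s)|$ and $d=p/(2L)<\tau$. If no reset in $[s-d,s)$ increases $|x|$, let $J=(s-d,s]$. If some reset $t_k\in[s-d,s)$ does, let $J=(t_k,t_k+d]$; this interval contains $s$ and, by (A2), no reset instant. In both cases $J\subset[a,a+H]$ has length $d$, and $|x(t)|\ge p-Ld=p/2$ for $t\in J$. Therefore (5) gives

$$\alpha(p)=d\,w(p/2)\le E(a)-E(a+H),$$

and taking the supremum over $s$ proves (6).

Now add (6) for $a=t_0,\,t_0+H,\dots,t_0+(N-1)H$, where $N\geq1$. The right-hand sides add up to at most $E(t_0)\le v(r)$, so $\alpha(\|x_\sigma\|)\le v(r)/N$ for some $\sigma\in[t_0,t_0+NH]$. For $t\ge\sigma$ we have $u(|x(t)|)\le E(t)\le E(\sigma)\le v(\|x_\sigma\|)$. Consequently,

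$$u(|x(t)|)\le v\Big(\alpha^{-1}\Big(\frac{v(r)}N\Big)\Big),\qquad t\ge t_0+NH.\tag{7}$$

The bound is independent of $t_0$ and $\phi$, and it tends to zero as $N\to\infty$. This proves part 2. Under the hypotheses of part 3, every $r>0$ admits a suitable $R$, so (7) proves part 3 as well. $\Box$

**Remark 3.2:** Inequality (6) holds on every window of the solution. For this reason the convergence proof needs no argument by contradiction, no threshold fixed in advance, and no sequence of peaks with disjoint neighbourhoods, all of which appear in [1, 6, 7, 8]. The mean-value argument and the relabelling of reset instants in [1] also disappear. Without resets only the first choice of $J$ occurs, and the same lines prove the classical theorem for locally Lipschitz $f$.

## 4. Application cases and counterexamples

Nothing in this section is needed for the proof above.

### 4.1 Reset systems with a LTI base system

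Let $f(t,\psi)=A\psi(0)+A_d\psi(-h)$, and let each reset set some components of the state to zero. Suppose that the hypotheses on $V$ hold with $\Omega=\mathcal{PC}$, $u(s)=c_1s^2$, $v(s)=c_2s^2$ and $w(s)=c_3s^2$, where $c_1,c_2,c_3>0$. The matrix inequalities of [1, Prop. 4.1] provide such a functional.

These resets never increase $|x|$, so (A1) holds and (A2) holds for every $\tau$. Let $K>0$ be a Lipschitz constant of $f$, and take $\tau=1/K$ and $R=r\sqrt{c_2/c_1}$. Then $\alpha(p)=c_3p^3/(8KR)$. Letting $r$ decrease to $\|\phi\|$ in (7) gives

$$|x(t)|\le 2c_2\Big(\frac{K}{c_1^2c_3N}\Big)^{1/3}\|\phi\|,\qquad t\ge t_0+N\Big(h+\frac2K\Big).$$

This estimate holds for any well-posed and Zeno-free reset instants, however close together they are.

### 4.2 Reset systems that violate (A1) or (A2)

In both examples $n=h=1$ and the base system is $\dot x=-x$. Each example satisfies all the hypotheses printed in [1], with a continuously differentiable functional. The reset maps are discontinuous, which [1] allows. The indices $j$ and $k$ are integers.

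**Example 4.1:** (*Without (A1), stability can fail.*) Let $\mathcal M=\{e^{-k}:k\ge1\}$. Let $I(t,\psi)=2$ if $\psi(0)\ne0$, and $I(t,\psi)=0$ otherwise. Consecutive resets are $1+\ln2$ apart, so (A2) holds. Take

$$\gamma=\tfrac12,\qquad V(t,\psi)=\psi(0)^2(2-\psi(0))^2.$$

Between resets $\dot V=-4x^2(2-x)(1-x)$, and $V$ vanishes just after a reset. Hence (2)-(4) hold with $u(s)=2s^2$, $v(s)=7s^2$ and $w(s)=3s^2$. However, every solution with $\phi(0)>0$ reaches $\mathcal M$ and jumps to $2$, so the zero solution is unstable.

**Example 4.2:** (*Without (A2), uniform asymptotic stability can fail, even if $\Omega=\mathcal{PC}$.*) We construct arbitrarily small solutions with spikes whose widths tend to zero but whose heights do not.

*The system.* Put $d_k=2^{-k}$. For $j\ge4$, define

$$
y_j(t)=\begin{cases} j^{-1}e^{4d_k-(t-k)}, & t\in(k,k+d_k],\ k\ge j,\\ -e^{-t}, & \text{otherwise},\end{cases}
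$$

and let

$$\mathcal M=\{-e^{-k}:k\ge4\}\cup\{j^{-1}e^{3d_k}:k\ge j\ge4\}.$$

For $k\ge j$ we have $4d_k\le1/j<\ln\frac j{j-1}$. Thus the positive values of $y_j$ lie in $(\frac1j,\frac1{j-1})$, and these intervals are disjoint for different $j$. On $(k,k+d_k]$ the range of $y_j$ is $[j^{-1}e^{3d_k},j^{-1}e^{4d_k})$, which meets $\mathcal M$ only at its lower endpoint. So, for $t>j+\frac12$, we have $y_j(t)\in\mathcal M$ exactly when $t$ belongs to

$$S_j=\{k,\ k+d_k:\ k\ge j+1\}.$$

Set $I(t,\psi)=y_j(t^+)$ if $t\in S_j$ and $\psi=(y_j)_t$ for some $j$, and $I(t,\psi)=0$ otherwise. This is unambiguous, because such a $\psi$ takes positive values and they determine $j$.

The set $\mathcal M$ accumulates at zero from both sides, and the absolute values of its points contain no infinite strictly increasing sequence. Hence every solution with $\phi(0)\ne0$ has a first reset instant after $t_0$. From then on it either stays at $0\notin\mathcal M$ or coincides with some $y_j$. Solutions with $\phi(0)=0$ have no resets. The reset instants are therefore well-posed and Zeno-free.

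For $t_0=j+\frac12$ and $\phi=(y_j)_{t_0}$, the solution is $y_j$. Here $\|\phi\|<1/(j-1)$, while $y_j(k+d_k)>1/j$ for all $k\ge j$. Since $j$ is arbitrary, the zero solution is not uniformly asymptotically stable.

*The functional.* For $k\ge4$, choose a smooth $\rho_k\ge0$ with support in $(k,k+d_{k+1})$ and

$$\int\rho_k(s)\,e^{8d_k-2(s-k)}\,ds=e^{4d_k}.\tag{8}$$

In particular $\int\rho_k\le1$. Let $\rho=\sum_k\rho_k$, and let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta(-1)=1$ and $\beta=0$ on $\mathbb R^+$. Define

$$V(t,\psi)=\psi(0)^2+\beta\big(e^t\psi(0)\big)\,G(t,\psi),\qquad G(t,\psi)=\int_{-1}^0\rho(t+\theta)\,\big(\psi(\theta)_+\big)^2\,d\theta.$$

This functional is continuously differentiable. Since $G(t,x_t)$ is continuous in $t$ and is unaffected by the value at $\theta=0$, the function $E$ has the required continuity and one-sided limits. A window of length one meets at most two of the supports, so

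$$\psi(0)^2\le V(t,\psi)\le3\|\psi\|^2 .$$

Thus (2) and (A1) hold with $\Omega=\mathcal{PC}$.

Between resets, $e^tx(t)$ is constant. If $x\ge0$, the second term of $V$ vanishes. If $x<0$, then $G(t,x_t)=\int_{t-1}^t\rho(s)(x(s)_+)^2ds$ is nonincreasing. Hence (3) holds with $w(s)=2s^2$.

A reset to zero makes $V$ vanish, so it remains to check (4) along $y_j$. For $k\ge j$ and $t\in[k+d_k,k+1]$, the window $[t-1,t]$ contains the support of $\rho_k$ and meets no other. By (8), $G(t,(y_j)_t)=j^{-2}e^{4d_k}$ for these $t$. At the reset instant $k+1$, since $8d_{k+1}=4d_k$,

$$\Delta V=j^{-2}e^{8d_{k+1}}-\big(e^{-2(k+1)}+j^{-2}e^{4d_k}\big)=-e^{-2(k+1)}<0.$$

At a reset instant $k+d_k$,

$$\Delta V=e^{-2(k+d_k)}+j^{-2}\big(e^{4d_k}-e^{6d_k}\big)\le e^{-2k}-\frac{2}{k^22^k}<0,$$

because $k^2\le e^k$ and $2^k\le e^k$. Thus (4) holds, and (A2) is the only hypothesis of Proposition 3.1 that fails.

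## 5. Conclusions

Under (A1), uniform stability of a time-delay reset system follows from the monotonicity of the Lyapunov-Krasovskii functional. With a positive dissipation rate and (A2), summing inequality (6) gives the estimate (7), and with it both asymptotic conclusions of [1]. Neither condition can be omitted. Both are automatic for resets that set components of the state to zero, so the stability proof for those systems needs no minimum time between resets.

## References

[1] A. Baños, M. A. Davó, Stability of time-delay reset systems with a nonlinear and time-varying base system, arXiv:1605.09174 (2016).

[2] J. C. Clegg, A nonlinear integrator for servomechanisms, Transactions of the AIEE 77 (1958) 41–42.

[3] A. Baños, A. Barreiro, Reset Control Systems, Springer, 2012.

[4] A. Baños, A. Barreiro, Delay-independent stability of reset systems, IEEE Transactions on Automatic Control 54 (2009) 341–346.

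[5] N. N. Krasovskii, Stability of Motion, Stanford University Press, 1963.

[6] J. K. Hale, S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

[7] Q. Feng, W. Perruquetti, Krasovskiĭ stability theorem for FDEs in the extended sense, arXiv:2504.09190 (2025).

[8] J. Liu, A. R. Teel, Lyapunov-based sufficient conditions for stability of hybrid systems with memory, arXiv:1507.05648 (2015).

[9] A. Mironchenko, F. Wirth, A. Chaillet, L. Brivadis, A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation, arXiv:2603.15346 (2026).

[10] T. A. Burton, L. Hatvani, Stability theorems for nonautonomous functional differential equations by Liapunov functionals, Tohoku Mathematical Journal 41 (1989) 65–104.

[11] B. Farkas, S.-A. Wegner, Variations on Barbălat's lemma, arXiv:1411.1611 (2014).
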